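# Metrising the Weak Convergence of Capacities with Integral Imprecise Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral imprecise probability metric (IIPM) compares two capacities through the largest gap between their Choquet integrals over a class $\mathcal F$ of test functions. Chau, Caprio and Muandet, who introduced these distances, proposed uniform density of $\mathcal F$ as a condition for metrising Choquet weak convergence, and asked for the exact conditions. We show that a dense class never makes the two convergences equivalent, and we replace density by necessary and sufficient conditions. Our main result is a transfer principle: on a Polish space, a convex symmetric class metrises the weak convergence of capacities if and only if it metrises that of probability measures. Separation of points and concave comparison inequalities also transfer, the latter with unchanged constants. Without symmetry the principle fails. We identify the missing condition on level sets and characterise all metrising convex classes on compact spaces. A dual criterion covers arbitrary classes on separable metric spaces. As an application, a bounded continuous kernel on a Polish space gives a metric on capacities exactly when it is characteristic.

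## 1 Introduction

Approximation and estimation are usually judged by a distance between models, so one needs to know what convergence in that distance means. For probability measures the benchmark is weak convergence. Much is known about which integral probability metrics (IPMs) metrise it [11, 14, 15].

Imprecise probability replaces measures by non-additive set functions, called capacities, and expectations by Choquet integrals. Chau, Caprio and Muandet [1] extended IPMs to this setting. Their metrisation theorem states that $\operatorname{IIPM}_{\mathcal F}$ metrises Choquet weak convergence when $\mathcal F$ is uniformly dense in the bounded continuous functions. They leave the exact conditions on the class and the space as an open problem [1, Sections 3 and 7].

Density excludes the classes used in practice, such as bounded Lipschitz balls and kernel unit balls. It also yields only one implication, because a dense class puts any two distinct capacities at infinite distance (Proposition 3). The classical theory does not directly supply a replacement. It relies on linear combinations of test functions, and the Choquet integrals of $f$ and $g$ do not determine that of $f+g$.

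This work gives the following answers.

- For **convex symmetric classes** on Polish spaces, metrisation for capacities is equivalent to metrisation for probability measures. The same holds for separation and for concave comparison inequalities (Theorem 4).
- For **convex classes** on compact spaces, exactly one further condition is needed, and it concerns level sets (Theorem 7). This extends to Polish spaces under either of two additional hypotheses (Theorem 6).
- For **arbitrary classes** on separable spaces, metrisation is equivalent to equicontinuity, bounded oscillation and a family of dual inequalities (Proposition 9).

Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them. Section 5 reviews earlier work and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Background

**Notations.** Throughout, $(\mathcal X,d)$ is a separable metric space with at least two points, equipped with its Borel sets. We fix a dense sequence $x_1,x_2,\dots$ and put $D_m=\{x_1,\dots,x_m\}$. We write $C_b$ for the bounded continuous real functions, $\|\cdot\|$ for the supremum norm, and $\mathcal P$ for the Borel probability measures. A function class is a nonempty set $\mathcal F\subseteq C_b$. It is *symmetric* if $\mathcal F=-\mathcal F$.

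### 2.1 Capacities

**Definition 1.** Consider monotone set functions $\nu$ on the Borel sets with $\nu(\emptyset)=0$ and $\nu(\mathcal X)=1$.

- $\mathcal V$ consists of those that are continuous along all monotone sequences of Borel sets.
- $\mathcal W$ consists of those that are continuous along increasing sequences of open sets and decreasing sequences of closed sets.

The space $\mathcal V$ is the one studied in [1]. We have $\mathcal P\subseteq\mathcal V\subseteq\mathcal W$. Both $\mathcal V$ and $\mathcal W$ are convex and closed under conjugation, $\nu^\star(A)=1-\nu(A^c)$.

The larger space is useful because it contains the lower probability $\underline P=\inf_{P\in\mathcal M}P$ of every nonempty weakly compact $\mathcal M\subseteq\mathcal P$. Indeed, infima commute with decreasing limits, and infima over a compact set commute with increasing limits of lower semicontinuous functions. In particular, $\mathcal W$ contains $A\mapsto\mathbf 1\{K\subseteq A\}$ for every nonempty compact $K$.

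We call $\nu$ *2-monotone* if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all Borel $A,B$.

### 2.2 Choquet integration and weak convergence

The Choquet integral of a bounded Borel function is
$$\nu[f]=\inf f+\int_{\inf f}^{\sup f}\nu(\{f>t\})\,dt .$$
We use the following standard properties [4].

- The integral is monotone in $f$ and affine in $\nu$.
- We have $\nu[af+c]=a\nu[f]+c$ for $a\ge0$ and $c\in\mathbb R$. Hence $|\nu[f]-\nu[g]|\le\|f-g\|$.
- We have $\nu^\star[f]=-\nu[-f]$.
- If $\varphi$ is nondecreasing, then $\nu[f+\varphi\circ f]=\nu[f]+\nu[\varphi\circ f]$ (comonotonic additivity).
- If $\nu$ is 2-monotone, then $\nu[f+g]\ge\nu[f]+\nu[g]$.

Choquet weak convergence [6], written $\nu_n\Rightarrow\nu$, means that $\nu_n[f]\to\nu[f]$ for all $f\in C_b$. The next lemma collects familiar facts; compare [7, 12].

**Lemma 2.** *Let $\mu,\nu,\nu_n\in\mathcal W$.*

1. *If $f_n,f\in C_b$ and $f_n\to f$ pointwise and monotonically, then $\nu[f_n]\to\nu[f]$.*
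2. *We have $\nu_n\Rightarrow\nu$ if and only if $\nu_n[f]\to\nu[f]$ for all bounded Lipschitz $f$, and if and only if every open $U$ satisfies*
$$\liminf_n\nu_n(U)\ge\nu(U),\qquad\liminf_n\nu_n^\star(U)\ge\nu^\star(U).$$
3. *The integrals of $\mu$ and $\nu$ agree on $C_b$ if and only if $\mu$ and $\nu$ agree on open sets. If both lie in $\mathcal V$, they then agree on all Borel sets.*

From now on, members of $\mathcal W$ that agree on open sets are regarded as equal. By part 3, this changes nothing in $\mathcal V$.

### 2.3 Integral imprecise probability metrics

Following [1], define
$$\operatorname{IIPM}_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mu[f]-\nu[f]|\in[0,\infty].$$
Its restriction to $\mathcal P$ is $\operatorname{IPM}_{\mathcal F}$. Note that
$$\operatorname{IIPM}_{-\mathcal F}(\mu^\star,\nu^\star)=\operatorname{IIPM}_{\mathcal F}(\mu,\nu).\tag{1}$$

Let $\mathcal C\subseteq\mathcal W$. The IIPM *separates* $\mathcal C$ if it is positive on distinct pairs in $\mathcal C$. It *metrises $\mathcal C$ at* $\nu\in\mathcal C$ if, for all sequences $\nu_n\in\mathcal C$,
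$$\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0\quad\text{if and only if}\quad\nu_n\Rightarrow\nu .$$
It *metrises* $\mathcal C$ if this holds at every $\nu\in\mathcal C$.

## 3 Exact conditions for metrisation

### 3.1 When weak convergence implies convergence in IIPM

Call $\mathcal F$ *admissible* if it is equicontinuous at every point and $\sup_{f\in\mathcal F}(\sup f-\inf f)<\infty$. In that case, let $\overline{\mathcal F}$ be the pointwise closure of $\{f-f(x_1):f\in\mathcal F\}$. This set is equicontinuous and uniformly bounded. It is therefore a subset of $C_b$ that is compact and metrisable in the pointwise topology.

**Proposition 3.** *The following are equivalent.*

1. *$\mathcal F$ is admissible.*
2. *In $\mathcal W$, $\nu_n\Rightarrow\nu$ implies $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$.*
3. *The same implication holds in $\mathcal P$.*

*In this case $f\mapsto\nu[f]$ is continuous on $\overline{\mathcal F}$ for each $\nu\in\mathcal W$, and $\operatorname{IIPM}_{\overline{\mathcal F}}=\operatorname{IIPM}_{\mathcal F}$.*

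*If instead $\mathcal F$ is uniformly dense in $C_b$, then $\operatorname{IIPM}_{\mathcal F}(\mu,\nu)=\infty$ whenever $\mu\ne\nu$.*

Thus, for a dense class, convergence in IIPM implies weak convergence, as proved in [1], but only eventually constant sequences converge in IIPM. The converse implication fails.

### 3.2 Convex symmetric classes

Replacing $\mathcal F$ by its convex symmetric hull does not change $\operatorname{IPM}_{\mathcal F}$. Every IPM with test functions in $C_b$ therefore has a generator to which the next theorem applies.

**Theorem 4 (Transfer principle).** *Let $\mathcal X$ be Polish, let $\mathcal F$ be convex and symmetric, and let $\mathcal P\subseteq\mathcal C\subseteq\mathcal W$.*

1. *$\operatorname{IIPM}_{\mathcal F}$ metrises $\mathcal C$ if and only if $\operatorname{IPM}_{\mathcal F}$ metrises $\mathcal P$.*
2. *$\operatorname{IIPM}_{\mathcal F}$ separates $\mathcal C$ if and only if $\operatorname{IPM}_{\mathcal F}$ separates $\mathcal P$.*
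3. *Let $\mathcal G$ be any function class. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and set $\omega(\infty)=\infty$. Then $\operatorname{IIPM}_{\mathcal G}\le\omega(\operatorname{IIPM}_{\mathcal F})$ on $\mathcal C$ if and only if $\operatorname{IPM}_{\mathcal G}\le\omega(\operatorname{IPM}_{\mathcal F})$ on $\mathcal P$.*

One may take $\mathcal C$ to be $\mathcal V$, all of $\mathcal W$, or the lower probabilities of weakly compact credal sets. No uniform density is assumed, even for the linear span of $\mathcal F$.

The proof turns each assumption on probability measures into a pointwise approximation property of $\mathcal F$. The approximation error may be large outside compact sets, but its growth can be prescribed so that a given capacity barely detects it.

### 3.3 Convex classes

A Choquet integral depends only on the superlevel sets of its integrand. Without symmetry these sets may be too few, even when the IPM metrises $\mathcal P$.

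**Definition 5.** For admissible $\mathcal F$, let $\mathcal L_{\mathcal F}=\{\{f>t\}:f\in\overline{\mathcal F},\ t\in\mathbb R\}$. A capacity $\nu\in\mathcal W$ is *$\mathcal F$-regular* if every open $U$ satisfies
$$\nu(U)=\sup_{L\in\mathcal L_{\mathcal F},\ L\subseteq U}\nu(L),\qquad \nu^\star(U)=\sup_{L\in\mathcal L_{-\mathcal F},\ L\subseteq U}\nu^\star(L).$$

**Theorem 6.** *Let $\mathcal X$ be Polish, let $\mathcal F$ be convex, and suppose that $\operatorname{IPM}_{\mathcal F}$ metrises $\mathcal P$. Let $\mathcal C\in\{\mathcal V,\mathcal W\}$ and $\nu\in\mathcal C$. Assume at least one of the following:*

- *(α) the uniformly closed linear span of $\overline{\mathcal F}\cup\{1\}$ is closed under products;*
- *(β) $\nu$ or $\nu^\star$ is 2-monotone.*

*Then $\operatorname{IIPM}_{\mathcal F}$ metrises $\mathcal C$ at $\nu$ if and only if $\nu$ is $\mathcal F$-regular. The "only if" part holds for every admissible class on a separable metric space.*

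The difficulty is that $\nu[f]$ is only an average over the level sets of $f$. We recover each level set by perturbing $f$ inside the cone generated by $\mathcal F$, in a direction that is nearly comonotonic with $f$. On compact spaces this gives a full characterisation.

**Theorem 7.** *Let $\mathcal X$ be compact and $\mathcal F$ convex. Then $\operatorname{IIPM}_{\mathcal F}$ metrises $\mathcal W$ if and only if:*

- *(a) $\mathcal F$ is admissible;*
- *(b) the linear span of $\mathcal F\cup\{1\}$ is uniformly dense in $C_b$;*
- *(c) for all disjoint nonempty closed sets $A,B$, some $f\in\mathcal F$ has $\min_Af>\max_Bf$.*

*It metrises $\mathcal V$ if and only if (a) and (b) hold and every $\nu\in\mathcal V$ is $\mathcal F$-regular. Conditions (a) and (b) alone are equivalent to metrisation of $\mathcal P$.*

**Remark 8.** Each class below satisfies (a) and (b). The first three consist of 1-Lipschitz functions on $[0,1]$.

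1. The nondecreasing functions do not separate $\mathcal V$. So symmetry cannot be dropped from Theorem 4.
2. The functions with $f(0)\le\int_0^1f$ metrise $\mathcal W$. So even the cone $\mathbb R_+\mathcal F+\mathbb R$ need not be dense.
3. The functions with $\int_0^{1/3}f\le\int_{2/3}^1f$ metrise $\mathcal V$ but not $\mathcal W$. So the two criteria in Theorem 7 differ.
4. On three points, the symmetric class $\{\pm(2,1,0),\pm(1,2,0)\}$ satisfies (c) but does not separate $\mathcal V$. So convexity cannot be dropped from Theorems 4, 6 or 7.

### 3.4 Arbitrary classes

Without convexity an exact criterion still exists, although it is harder to check. A *max–min statistic* is a map
$$p(f)=\max_{1\le i\le r}\ \min_{x\in S_i}f(x),$$
where $S_1,\dots,S_r$ are nonempty finite subsets of $\mathcal X$.

**Proposition 9.** *Let $\mathcal F$ be any function class and $\mathcal C\in\{\mathcal V,\mathcal W\}$. Then $\operatorname{IIPM}_{\mathcal F}$ metrises $\mathcal C$ if and only if $\mathcal F$ is admissible and the following holds. For all $\nu\in\mathcal C$, $g\in C_b$, $\sigma\in\{-1,1\}$ and $\varepsilon>0$, there are $c\in\mathbb R$ and a finite signed Borel measure $\rho$ on $\overline{\mathcal F}$ such that*
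$$c+\int p(f)\,\rho(df)\le\sigma p(g)\quad\text{for every max–min statistic }p,$$
$$c+\int\nu[f]\,\rho(df)\ge\sigma\nu[g]-\varepsilon .$$

## 4 Example use cases

### 4.1 Kernel distances

Let $k$ be a bounded continuous positive definite kernel, and let $\mathcal F_k$ be the unit ball of its reproducing kernel Hilbert space $\mathcal H_k$. The kernel is *characteristic* if $\operatorname{IPM}_{\mathcal F_k}$ separates $\mathcal P$.

**Corollary 10.** *Let $\mathcal X$ be Polish and $\mathcal P\subseteq\mathcal C\subseteq\mathcal W$.*

1. *$\operatorname{IIPM}_{\mathcal F_k}$ is a metric on $\mathcal C$ if and only if $k$ is characteristic.*
2. *If $\mathcal X$ is compact, it metrises $\mathcal C$ if and only if $k$ is characteristic.*
3. *Suppose $\mathcal X$ is locally compact but not compact, and the functions in $\mathcal H_k$ vanish at infinity. Then it metrises $\mathcal C$ if and only if $\iint k\,dm\,dm>0$ for every nonzero finite signed Borel measure $m$.*

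For $\mathcal C=\mathcal P$, parts 2 and 3 are theorems of Simon-Gabriel, Barp, Schölkopf and Mackey [14]. Theorem 4 gives the rest. In particular, the Gaussian, Laplace and Matérn kernels metrise Choquet weak convergence on Euclidean space.

### 4.2 The Dudley metric

The class $\{f:\|f\|+\operatorname{Lip}(f)\le1\}$ is admissible. By Proposition 3 and Lemma 2(2), its IIPM metrises $\mathcal W$ on every separable metric space. For lower probabilities this is stated in [1] as a consequence of the density theorem, whose hypothesis the class does not satisfy.

### 4.3 Maximum mean imprecision

The maximum mean imprecision of [1] is $\operatorname{MMI}_{\mathcal F}(\underline P)=\operatorname{IIPM}_{\mathcal F}(\underline P^\star,\underline P)$. It vanishes on precise models, and Theorem 4 gives a converse.

Let $\mathcal X$ be Polish, and let $\mathcal F$ be a convex symmetric class whose IPM separates $\mathcal P$. Suppose that $\underline P$ comes from a weakly compact set $\mathcal M$ and has zero MMI. Then $\underline P[g]=\underline P^\star[g]$ for all $g\in C_b$. Every $P\in\mathcal M$ has $P[g]$ between these two numbers, so $\mathcal M$ is a singleton.

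## 5 Related work

**Metrisation for probability measures.** The role of equicontinuity and bounded oscillation goes back to Ranga Rao [13] and Müller [11]. Proposition 3 adapts their arguments. Kernel distances were treated by Sriperumbudur [15] and by Simon-Gabriel et al. [14]. Our separation argument in Lemma 12 is in the spirit of Müller's duality for maximal generators of IPMs.

**Metrisation for non-additive models.** Portmanteau theorems for monotone set functions are due to Girotto and Holzer [7]. Zarichnyi and Nykyforchyn [16] metrised the upper semicontinuous capacities on a compact metric space. Kawabe [9] showed that Lévy–Prokhorov and Fortet–Mourier metrics metrise the Lévy topology on uniformly equi-autocontinuous sets of Radon non-additive measures. Li and Lin [10] obtained a Wasserstein metrisation for sublinear expectations, and Gal and Niculescu [8] studied optimal transport of capacities. These works concern particular metrics, and Section 4.2 is close to them. To our knowledge, the only earlier metrisation criterion for general function classes on capacities is that of [1], and Theorems 4, 6 and 7 are new.

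**Continuity of monotone functionals.** Nendel [12] proved that, on a Polish space, a monotone functional on $C_b$ is continuous along monotone sequences exactly when it is continuous in the mixed topology. Lemma 11 is a weighted form of this result, and its proof uses the same adaptation of Ulam's tightness argument.

## 6 Discussion, limitations, and future directions

For convex symmetric classes on Polish spaces, the metrisation problem for capacities reduces exactly to the classical one. Any new metrisation result or concave comparison inequality for such IPMs therefore applies to capacities.

Some cases are less explicit. For nonconvex classes, our only exact criterion is Proposition 9. The same is true for nonsymmetric convex classes on noncompact spaces outside the scope of Theorem 6, and we do not know whether its hypotheses (α) and (β) can be removed. We do not treat nonseparable spaces, or set functions outside $\mathcal W$, such as contamination models on noncompact spaces. Finally, the transfer principle does not provide an algorithm for evaluating kernel IIPMs.

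## A Proofs and derivations

We use the theorems of Hahn–Banach, Riesz, Dini, Daniell–Stone and Prokhorov in their usual forms [5].

### A.1 Proof of Lemma 2

**Part 1.** If $f_n\uparrow f$, then the open sets $\{f_n>t\}$ increase to $\{f>t\}$. Monotone convergence in $t$ gives the claim. For decreasing sequences, pass to $\nu^\star$.

**Part 2.** Suppose that the integrals of bounded Lipschitz functions converge. For open $U\ne\mathcal X$, put $f_j=\min\{1,j\,d(\cdot,U^c)\}$. Then $\{f_j>t\}\uparrow U$ for $0\le t<1$, so
$$\liminf_n\nu_n(U)\ge\nu[f_j]\uparrow\nu(U).$$
The same argument applies to the conjugates.

Conversely, suppose that both inequalities hold on open sets. Fatou's lemma gives $\liminf_n\nu_n[f]\ge\nu[f]$ and $\liminf_n\nu_n^\star[-f]\ge\nu^\star[-f]$ for all $f\in C_b$. Together these say that $\nu_n[f]\to\nu[f]$.

**Part 3.** Agreement on open sets clearly gives equal integrals. Conversely, part 2 applied to constant sequences shows that equal integrals force agreement on open sets and on closed sets.

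It remains to show that $\nu\in\mathcal V$ is determined by its values on closed sets. We use Choquet's capacitability theorem [2; 3, Chapter III] in the following form. Let $I$ be a monotone function on all subsets of a metric space, continuous along arbitrary increasing sequences and along decreasing sequences of closed sets. Then $I(A)=\sup\{I(C):C\subseteq A\text{ closed}\}$ for every Borel set $A$.

Set $I(S)=\inf\{\nu(B):B\supseteq S\text{ Borel}\}$. This extends $\nu$, and the infimum is attained by intersecting a minimising sequence. If $S_n\uparrow S$ have minimisers $B_n$, then the sets $\bigcap_{m\ge n}B_m$ are increasing minimisers whose union contains $S$. Hence $I(S_n)\uparrow I(S)$, and the theorem applies. ∎

### A.2 Proof of Proposition 3

**1 implies 2.** Fix $\nu\in\mathcal W$ and $f\in\overline{\mathcal F}$. Let $N_k$ be a decreasing base of open neighbourhoods of $f$ in $\overline{\mathcal F}$. Let $l_k$ and $r_k$ be the pointwise infimum and supremum of $N_k$. Equicontinuity makes these functions continuous, and $l_k\uparrow f$, $r_k\downarrow f$.

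Lemma 2(1) gives $\nu[r_k]-\nu[l_k]\to0$. This proves that the integral is continuous on $\overline{\mathcal F}$, and hence that $\operatorname{IIPM}_{\overline{\mathcal F}}=\operatorname{IIPM}_{\mathcal F}$.

Given $\varepsilon>0$, compactness now provides finitely many pairs $l^j\le r^j$ in $C_b$ with $\nu[r^j]-\nu[l^j]<\varepsilon$, such that each member of $\overline{\mathcal F}$ lies between some pair. By monotonicity,
$$\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\le\varepsilon+\max_j\max\big\{|\nu_n[l^j]-\nu[l^j]|,\ |\nu_n[r^j]-\nu[r^j]|\big\}.$$
The last term tends to zero if $\nu_n\Rightarrow\nu$.

**2 implies 3** is immediate.

**3 implies 1.** If $y_n\to y$, then $\delta_{y_n}\Rightarrow\delta_y$, so $\sup_{f\in\mathcal F}|f(y_n)-f(y)|\to0$. This is equicontinuity. If the oscillations were unbounded, there would be $f_n\in\mathcal F$ and $y_n$ with $|f_n(y_n)-f_n(x_1)|\ge n$. The measures $(1-\frac1n)\delta_{x_1}+\frac1n\delta_{y_n}$ would converge weakly to $\delta_{x_1}$ while staying at distance at least $1$.

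**Dense classes.** If $\mu\ne\nu$, choose $g\in C_b$ with $\mu[g]\ne\nu[g]$, and choose $f_n\in\mathcal F$ with $\|f_n-ng\|\le1$. Then
$$|\mu[f_n]-\nu[f_n]|\ge n|\mu[g]-\nu[g]|-2\to\infty. \qquad ∎$$

### A.3 Proof of Theorem 4

In this subsection $\mathcal X$ is Polish and $d$ is chosen complete. A *weight* is a function $u:\mathcal X\to[0,\infty]$, finite somewhere, such that $\{u\le r\}$ is compact for every real $r$. Weights are lower semicontinuous. For $P\in\mathcal P$ we write $P[u]=\int u\,dP$.

We need three lemmas. The first is a form of Nendel's theorem [12], proved here for completeness.

**Lemma 11.** *For $\nu\in\mathcal W$, $g\in C_b$ and $\varepsilon>0$, there is a weight $u$ such that every $w\in C_b$ with $w\le u$ satisfies*
$$\nu[g+w]\le\nu[g]+\varepsilon,\qquad\nu[g-w]\ge\nu[g]-\varepsilon .$$

*Proof.* Put $u_0=0$ and
$$u_n=u_{n-1}+n\min\{1,\,n\,d(\cdot,D_{m_n})\}.$$
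For fixed $n$, the added term decreases to zero as $m_n\to\infty$. By Lemma 2(1), we can choose the $m_n$ successively so that
$$\nu[g+u_n]<\nu[g]+\varepsilon/2,\qquad\nu[g-u_n]>\nu[g]-\varepsilon/2.\tag{2}$$
Let $u=\sup_nu_n$, so that $u(x_1)=0$. Observe that
$$\text{if }u_n(y)\le r<k\le n,\text{ then }d(y,D_{m_k})<1/k.\tag{3}$$
The closed set $\{u\le r\}$ is therefore totally bounded, and hence compact.

Let $w\in C_b$ with $w\le u$. By (2), it suffices to show that $w\le u_n+\varepsilon/2$ for some $n$. Otherwise there are points $y_n$ with
$$u_n(y_n)<w(y_n)-\varepsilon/2\le\|w\|.$$
By (3), these points form a totally bounded set, so a subsequence converges to some $y$. For each $k$, continuity and $u_k\le u_n$ for $n\ge k$ give $u_k(y)\le w(y)-\varepsilon/2$. This contradicts $w(y)\le u(y)$. ∎

The second lemma turns an inequality for probability measures into a pointwise approximation.

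**Lemma 12.** *Let $\mathcal H\subseteq C_b$ be nonempty and convex, let $g\in C_b$ and $a\ge0$, and let $u,v$ be weights. Suppose that all $P,Q\in\mathcal P$ satisfy*
$$P[g]-Q[g]\le a+P[u]+Q[v]+\sup_{h\in\mathcal H}(P[h]-Q[h]).\tag{4}$$
*Then for each $\varepsilon>0$ there is $h\in\mathcal H+\mathbb R$ with*
$$g-u-a-\varepsilon\le h\le g+v+\varepsilon.\tag{5}$$

*Proof.* The set $B$ of functions in $C_b$ satisfying (5) is convex and contains a norm ball around $g$. Suppose that it misses $\mathcal H+\mathbb R$. Then some nonzero bounded linear functional $\ell$ satisfies
$$\sup_{\mathcal H+\mathbb R}\ell\le\inf_B\ell .$$
In particular, $\ell(1)=0$. Write $\ell=\ell^+-\ell^-$, where the positive linear functionals $\ell^\pm$ are given for $w\ge0$ by
$$\ell^\pm(w)=\sup\{\pm\ell(z):z\in C_b,\ 0\le z\le w\}.$$
After rescaling, $\ell^+(1)=\ell^-(1)=1$.

Take $w,w'\in C_b$ with $0\le w\le u$ and $0\le w'\le v$. Then $g-z+z'\in B$ whenever $z,z'\in C_b$ satisfy $0\le z\le w+a+\varepsilon$ and $0\le z'\le w'+\varepsilon$. Optimising over $z$ and $z'$ gives
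$$\sup_{\mathcal H}\ell+a+2\varepsilon+\ell^+(w)+\ell^-(w')\le\ell(g).\tag{6}$$
Hence $M=\sup\{\ell^+(w):w\in C_b,\ 0\le w\le u\}$ is finite.

We claim that $\ell^+$ is a probability measure. Let $z_k\downarrow0$ in $C_b$, and fix $R>0$. By Dini's theorem, for large $k$ we have $Rz_k\le1$ on the compact set $\{u\le R\|z_1\|\}$. Outside that set, $Rz_k\le u$. Thus $(Rz_k-1)^+\le u$ everywhere, and $\ell^+(z_k)\le(M+1)/R$.

It follows that $\ell^+(z_k)\to0$. By the Daniell–Stone theorem, $\ell^+$ is integration against some $P\in\mathcal P$. Likewise, $\ell^-$ is integration against some $Q\in\mathcal P$.

Finally, each weight is an increasing limit of nonnegative functions in $C_b$. Monotone convergence in (6) gives
$$\sup_{h\in\mathcal H}(P[h]-Q[h])+a+2\varepsilon+P[u]+Q[v]\le P[g]-Q[g],$$
with all terms finite. This contradicts (4). ∎

To handle a whole sequence of capacities at once, we must remove the error on one side.

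**Lemma 13.** *Let $\mathcal F$ be convex, and suppose that $\operatorname{IPM}_{\mathcal F}$ metrises $\mathcal P$. Let $\mathcal K$ be the convex cone $\mathbb R_+\overline{\mathcal F}+\mathbb R$. For every $g\in C_b$, weight $u$ and $\varepsilon>0$, some $h\in\mathcal K-\mathcal K$ satisfies*
$$g-u-\varepsilon\le h\le g .$$

*Proof.* The class is admissible by Proposition 3. Put $\eta=\varepsilon/3$. We first find $b>0$ such that
$$P[g]-Q[g]\le\eta+P[u]+b\operatorname{IPM}_{\mathcal F}(P,Q)\qquad\text{for all }P,Q\in\mathcal P.\tag{7}$$

If there is no such $b$, choose $P_n,Q_n$ violating (7) with $b=n$. Then $P_n[u]\le2\|g\|$ and $\operatorname{IPM}_{\mathcal F}(P_n,Q_n)\le2\|g\|/n$. The first bound makes $(P_n)$ tight, so $P_n\Rightarrow P$ along a subsequence. Along it, metrisation gives $\operatorname{IPM}_{\mathcal F}(P_n,P)\to0$. Hence $\operatorname{IPM}_{\mathcal F}(Q_n,P)\to0$, and so $Q_n\Rightarrow P$. This contradicts $P_n[g]-Q_n[g]>\eta$.

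Now let
$$\mathcal H=\{b(\lambda f-(1-\lambda)f'):f,f'\in\overline{\mathcal F},\ 0\le\lambda\le1\}.$$
This is the convex hull of $b\overline{\mathcal F}\cup-b\overline{\mathcal F}$. It is sequentially compact for pointwise convergence, and
$$\sup_{h\in\mathcal H}(P[h]-Q[h])=b\operatorname{IPM}_{\mathcal F}(P,Q).$$

Apply Lemma 12 with $a=\eta$, tolerance $\eta$, and the weight $v$ that equals $0$ on $D_m$ and $\infty$ elsewhere. We obtain $h_m\in\mathcal H$ and $c_m\in\mathbb R$ with
$$h_m+c_m\ge g-u-2\eta\ \text{ on }\mathcal X,\qquad h_m+c_m\le g+\eta\ \text{ on }D_m .$$
Evaluating at $x_1$ and at a point where $u$ is finite shows that $(c_m)$ is bounded. A subsequence of $h_m+c_m$ therefore converges pointwise to some $h'\in\mathcal H+\mathbb R$.

The lower bound passes to the limit. The bound $h'\le g+\eta$ holds on a dense set, and hence everywhere by continuity. Take $h=h'-\eta$. ∎

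*Proof of Theorem 4.* Each "only if" follows by restriction to $\mathcal P$.

**Part 1.** Suppose that $\operatorname{IPM}_{\mathcal F}$ metrises $\mathcal P$. By Proposition 3, weak convergence in $\mathcal W$ implies convergence in IIPM.

Conversely, let $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$. By Proposition 3, $\nu_n[h]\to\nu[h]$ for all $h\in\mathcal K$. By symmetry, $\mathcal K-\mathcal K=\mathcal K$. Given $g\in C_b$ and $\varepsilon>0$, choose $u$ by Lemma 11 and then $h$ by Lemma 13. Since $h\le g$ and $g-h-\varepsilon\le u$,
$$\liminf_n\nu_n[g]\ge\lim_n\nu_n[h]=\nu[h]\ge\nu[g]-2\varepsilon .$$
Hence $\liminf_n\nu_n[g]\ge\nu[g]$. By (1) and symmetry, the same argument applies to $\nu_n^\star$, $\nu^\star$ and $-g$. It gives $\limsup_n\nu_n[g]\le\nu[g]$.

**An inequality for parts 2 and 3.** Let $\mathcal H$ be nonempty and convex, let $g\in C_b$, and let $a\ge0$. Suppose that
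$$\nu[g]-\mu[g]\le a+\sup_{h\in\mathcal H}(\nu[h]-\mu[h])\tag{8}$$
holds for all $\nu,\mu\in\mathcal P$. We show that it then holds for all $\nu,\mu\in\mathcal W$.

Choose weights $u$ for $(\nu,g,\varepsilon)$ and $v$ for $(\mu,g,\varepsilon)$ by Lemma 11. Weights are nonnegative, so (4) holds. Lemma 12 supplies $h\in\mathcal H+\mathbb R$ satisfying (5), and Lemma 11 gives
$$\nu[h]\ge\nu[g]-a-2\varepsilon,\qquad\mu[h]\le\mu[g]+2\varepsilon .$$
Subtracting and letting $\varepsilon\downarrow0$ proves (8).

**Part 2.** Take $\mathcal H=\mathbb R_+\mathcal F$, $a=0$, and any $g\in C_b$. For distinct probability measures the supremum in (8) is infinite, by separation and symmetry. For equal ones both sides vanish. Thus (8) holds on $\mathcal W$.

If $\operatorname{IIPM}_{\mathcal F}(\mu,\nu)=0$, it follows that $\nu[g]\le\mu[g]$ for all $g$. Exchanging $\mu$ and $\nu$ gives $\mu=\nu$.

**Part 3.** The function $\omega$ is the infimum of its affine majorants $t\mapsto a+bt$ with $a\ge0$ and $b>0$. For each such majorant and each $g\in\mathcal G$, inequality (8) holds on $\mathcal P$ with $\mathcal H=b\mathcal F$. It therefore holds on $\mathcal W$, and gives
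$$\operatorname{IIPM}_{\mathcal G}\le a+b\operatorname{IIPM}_{\mathcal F}.$$
Take the infimum over the majorants. ∎

### A.4 Proof of Theorem 6

**Necessity.** Only admissibility is used here. Suppose that $\nu$ is not $\mathcal F$-regular. Conjugation preserves $\mathcal C$ and weak convergence. By (1), we may therefore assume that some open $U$ has
$$\theta:=\sup\{\nu(L):L\in\mathcal L_{\mathcal F},\ L\subseteq U\}<\nu(U).$$
Since $\mathcal X\in\mathcal L_{\mathcal F}$, we have $U\ne\mathcal X$. Choose increasing nonempty finite sets $Y_n\subseteq U^c$ whose union is dense in $U^c$, and define
$$\mu_n(A)=\min\big\{\nu(A),\ \theta+\mathbf 1\{A\cap Y_n\ne\emptyset\}\big\}.$$
The indicator is continuous along all monotone sequences of sets, so $\mu_n\in\mathcal C$. Also, $\mu_n$ increases with $n$.

Let $L\in\mathcal L_{\mathcal F}$. If $L\subseteq U$, then $\mu_n(L)=\nu(L)$ by the definition of $\theta$. Otherwise the open set $L$ meets $Y_n$ for all large $n$, and again $\mu_n(L)=\nu(L)$. Integrating over levels gives $\mu_n[f]\uparrow\nu[f]$ for every $f\in\overline{\mathcal F}$.

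By Proposition 3, these integrals are continuous functions of $f$ on the compact space $\overline{\mathcal F}$. Dini's theorem gives $\operatorname{IIPM}_{\mathcal F}(\mu_n,\nu)\to0$. However, $\mu_n(U)\le\theta<\nu(U)$, so Lemma 2(2) rules out $\mu_n\Rightarrow\nu$.

**Sufficiency.** By Proposition 3, only one implication remains. Suppose that $\operatorname{IIPM}_{\mathcal F}(\nu_n,\nu)\to0$, and let $\mathcal K=\mathbb R_+\overline{\mathcal F}+\mathbb R$. Then $\nu_n[k]\to\nu[k]$ for every $k\in\mathcal K$.

Fix $f\in\overline{\mathcal F}$ and a nondecreasing Lipschitz function $\varphi$, and put $g=\varphi\circ f$. We first prove
$$\liminf_n\nu_n[g]\ge\nu[g].\tag{9}$$

*Step 1: approximation by a difference.* For each $\varepsilon>0$, we find $u:\mathcal X\to[0,\infty]$ and $k_1,k_2\in\mathcal K$ such that
$$g-u-\varepsilon\le k_1-k_2\le g\tag{10}$$
and
$$\nu[q+sw]\ge\nu[q]-s\varepsilon\quad\text{for all }s>0\text{ and }q,w\in C_b\text{ with }w\ge-u.\tag{11}$$

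Under (α), take $u=0$, so that (11) follows from monotonicity. By the Weierstrass theorem, $g$ lies in the uniform closure of $\mathcal K-\mathcal K$. Approximating within $\varepsilon/2$ and subtracting $\varepsilon/2$ gives (10).

Under (β), take the weight of Lemma 11 for $(\nu,0,\varepsilon)$. Then $w\ge-u$ implies $\nu[w]\ge-\varepsilon$ and $\nu[-w]\le\varepsilon$. If $\nu$ is 2-monotone, we have $\nu[q+sw]\ge\nu[q]+s\nu[w]$. If $\nu^\star$ is 2-monotone, we have $\nu[q]\le\nu[q+sw]+s\nu[-w]$. Either inequality gives (11), and Lemma 13 gives (10).

*Step 2: perturbation within the cone.* Put $f_s=f+sk_2$ and $g_s=\varphi\circ f_s$. Fix $s>0$ so small that $\|g_s-g\|\le\varepsilon$. Both $f_s$ and $f+sk_1$ lie in $\mathcal K$. With $w=k_1-k_2-g_s$, we have
$$f+sk_1=f_s+sg_s+sw,\qquad-u-2\varepsilon\le w\le\varepsilon .$$
Monotonicity and comonotonic additivity give
$$\nu_n[f+sk_1]\le\nu_n[f_s]+s\nu_n[g_s]+s\varepsilon\le\nu_n[f_s]+s\nu_n[g]+2s\varepsilon .$$
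Applying (11) to $w+2\varepsilon$ gives
$$\nu[f+sk_1]\ge\nu[f_s+sg_s]-3s\varepsilon\ge\nu[f_s]+s\nu[g]-4s\varepsilon .$$
The integrals of $f_s$ and $f+sk_1$ converge. Combining the two inequalities and dividing by $s$ yields $\liminf_n\nu_n[g]\ge\nu[g]-6\varepsilon$. This proves (9).

*Step 3: level sets.* Let $L=\{f>t\}$, and apply (9) to $\varphi_j(r)=\min\{1,j(r-t)^+\}$. We obtain
$$\liminf_n\nu_n(L)\ge\nu[\varphi_j\circ f]\uparrow\nu(L).$$
By $\mathcal F$-regularity, $\liminf_n\nu_n(U)\ge\nu(U)$ for every open $U$.

All hypotheses are preserved when $(\mathcal F,\nu_n,\nu)$ is replaced by $(-\mathcal F,\nu_n^\star,\nu^\star)$. The same inequality therefore holds for the conjugates, and Lemma 2(2) gives $\nu_n\Rightarrow\nu$. ∎

### A.5 Proof of Theorem 7

If $\operatorname{IPM}_{\mathcal F}$ metrises $\mathcal P$, then (a) holds by Proposition 3. If (b) failed, a nonzero finite signed measure would annihilate $\mathcal F\cup\{1\}$. Its normalised positive and negative parts would be distinct probability measures at distance zero. So (b) holds too.

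Conversely, under (b), convergence in IPM gives convergence of integrals on a dense subspace, and hence weak convergence. Under (a), the reverse implication holds.

Now assume (a) and (b). Then (α) holds. By Theorem 6, $\operatorname{IIPM}_{\mathcal F}$ metrises $\mathcal C\in\{\mathcal V,\mathcal W\}$ exactly when every member of $\mathcal C$ is $\mathcal F$-regular. It remains to show that, for $\mathcal C=\mathcal W$, this is equivalent to (c).

Assume (c), and let $U$ be a nonempty proper open set. The open sets $U_j=\{d(\cdot,U^c)>1/j\}$ increase to $U$. For large $j$, applying (c) to $\overline{U_j}$ and $U^c$ gives $L_j\in\mathcal L_{\mathcal F}$ with $U_j\subseteq L_j\subseteq U$. Thus $\nu(L_j)\to\nu(U)$ for every $\nu\in\mathcal W$. The class $-\mathcal F$ also satisfies (c), so every $\nu\in\mathcal W$ is $\mathcal F$-regular.

Conversely, let $A,B$ be disjoint nonempty closed sets. Apply regularity to $\nu(E)=\mathbf 1\{A\subseteq E\}$ and $U=B^c$. There are $f\in\overline{\mathcal F}$ and $t$ with $A\subseteq\{f>t\}\subseteq B^c$, so $\min_Af>\max_Bf$. On a compact space, pointwise convergence within an equicontinuous family is uniform. The strict inequality therefore holds for some member of $\mathcal F$. ∎

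### A.6 Proof of Remark 8

The first three classes are convex and admissible, and each spans all Lipschitz functions. The fourth is finite and, together with $1$, spans $\mathbb R^3$. So (a) and (b) hold in every case.

1. The distinct capacities $\delta_0$ and $\min\{\delta_0,\delta_1\}$ lie in $\mathcal V$. Both integrate a nondecreasing $f$ to $f(0)$.

2. Let $A,B$ be disjoint nonempty closed sets. By connectedness, some open interval misses $A\cup B\cup\{0\}$. Add to $d(\cdot,B)$ a sufficiently tall Lipschitz bump supported in that interval, and rescale. This proves (c).

3. Condition (c) fails for $A=[0,\frac13]$ and $B=[\frac23,1]$. Let $\nu\in\mathcal V$, let $U$ be open, and put $U_n=U\setminus[\frac1{2n},\frac1n]$ for $n\ge3$. Subtract from $d(\cdot,U_n^c)$ a sufficiently tall Lipschitz bump supported in $[\frac1{2n},\frac1n]$, and rescale. This shows that $U_n\in\mathcal L_{\mathcal F}$. Since $U_n\supseteq U\setminus(0,\frac1n]\uparrow U$, we have $\nu(U_n)\to\nu(U)$. The reflection $x\mapsto1-x$ exchanges $\mathcal F$ and $-\mathcal F$, and gives the second regularity identity. Theorem 7 applies.

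4. Each of the six nonempty proper subsets is a superlevel set of one of the four functions, so (c) holds. The capacities form a subset of $\mathbb R^6$ with nonempty interior. Four affine functionals cannot separate its points. ∎

### A.7 Proof of Proposition 9

By Proposition 3, we may assume that $\mathcal F$ is admissible. For $\mu\in\mathcal W$, let $\hat\mu\in C(\overline{\mathcal F})$ be the map $f\mapsto\mu[f]$. Then $\operatorname{IIPM}_{\mathcal F}(\mu,\nu)=\|\hat\mu-\hat\nu\|$.

A max–min statistic is the Choquet integral for the capacity $A\mapsto\mathbf 1\{S_i\subseteq A\text{ for some }i\}$, which lies in $\mathcal V$. If $\mu(A)$ depends only on $A\cap D_m$, then $\mu=\int_0^1\mathbf 1\{\mu>s\}\,ds$ is a finite convex combination of such capacities.

**Sufficiency.** Let $\mu\in\mathcal W$. Let $\pi_m$ send each point to its nearest point in $D_m$, with ties broken by index, and put $\mu_m=\mu\circ\pi_m^{-1}$. For bounded Lipschitz $f$,
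$$|f\circ\pi_m-f|\le\min\{2\|f\|,\ \operatorname{Lip}(f)\,d(\cdot,D_m)\}\downarrow0 .$$
Since $\mu_m[f]=\mu[f\circ\pi_m]$, Lemma 2 gives $\mu_m\Rightarrow\mu$.

The first inequality of the proposition extends to each $\mu_m$ by convexity, and then to $\mu$ by bounded convergence. Combined with the second inequality, it gives
$$\sigma\mu[g]\ge\sigma\nu[g]-\varepsilon-|\rho|(\overline{\mathcal F})\operatorname{IIPM}_{\mathcal F}(\mu,\nu).$$
As $g$, $\sigma$ and $\varepsilon$ are arbitrary, convergence to $\nu$ in IIPM implies weak convergence.

**Necessity.** Fix $\nu,g,\sigma,\varepsilon$. Metrisation provides $\delta>0$ such that $\sigma\mu[g]\ge\sigma\nu[g]-\varepsilon$ whenever $\mu\in\mathcal C$ and $\|\hat\mu-\hat\nu\|<\delta$. With $b=2\|g\|/\delta$, define
$$\Phi(y)=\inf_{\mu\in\mathcal C}\big\{\sigma\mu[g]+b\|y-\hat\mu\|\big\},\qquad y\in C(\overline{\mathcal F}).$$
This function is finite, convex and Lipschitz. It satisfies $\Phi(\hat\nu)\ge\sigma\nu[g]-\varepsilon$, and $\Phi(\hat\mu)\le\sigma\mu[g]$ for all $\mu\in\mathcal C$.

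By the Hahn–Banach and Riesz theorems, $\Phi$ has a subgradient at $\hat\nu$ that is a finite signed measure $\rho$. Put $c=\Phi(\hat\nu)-\int\hat\nu\,d\rho$. The second inequality of the proposition then holds, and
$$c+\int\hat\mu\,d\rho\le\Phi(\hat\mu)\le\sigma\mu[g]\qquad\text{for all }\mu\in\mathcal C .$$
Taking $\mu$ to be the capacity of a max–min statistic gives the first inequality. ∎
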